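# Limits of Finite-Precision Soft-Label Transfer in a Linear Gaussian Process Model with Privileged Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged information can tell a learner which training labels to trust. Gaussian process classification with privileged noise (GPC+) exploits this by joint inference. The soft-label-transferred Gaussian process (SLT-GP) of Kamesawa, Sato and Sugiyama is a cheaper alternative, in which a teacher sees only the privileged features and the labels and passes one number per example to a student.

We determine how far this approach can be improved in a GPC+ model with linear kernels, independent Gaussian features, and a small fraction $\varepsilon$ of reliable labels. We assume that the input and privileged dimensions satisfy $d\le d^*\le d/\varepsilon$, and that teacher and student exchange at most $b$ bits per example, where $1\le b\le\varepsilon^3d$. The goal is to obtain half of the Bayes classifier's advantage over guessing.

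Exact GPC+ needs $\tilde\Theta(d^*/\varepsilon)$ examples. The best one-way transfer needs $\Theta(d/\varepsilon^2)$, the same order as ignoring the privileged information. With feedback from the student, the optimum is the geometric mean, $\tilde\Theta(\sqrt{dd^*}/\varepsilon^{3/2})$. Two messages attain this rate, and further rounds gain at most logarithmic factors. The last lower bound also covers expectation propagation for GPC+ within the same bit budget.

## 1 Introduction

In *learning using privileged information* [1], training examples carry features that are missing at test time. GPC+ [2] lets these features determine the noise variance of each label. Its posterior is approximated by expectation propagation (EP) with numerical quadrature.

Kamesawa, Sato and Sugiyama [3] proposed SLT-GP to avoid the quadrature. Following generalized distillation [4], they compress the privileged features into soft labels and give only those to the student. They expect the soft labels to make the privileged features themselves dispensable. On data drawn from the GPC+ model, their "noise variance" experiment gave accuracies of 77.90% for SLT-GP and 78.85% for GPC+, a difference they considered marginal.

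We ask whether a better teacher and student could always keep this difference small. We study a high-dimensional, linear-kernel version of that experiment and allow both parties unlimited computation. Table 1 shows the answer. For $d^*=d$, the sample complexities are $d/\varepsilon^2$, $d/\varepsilon^{3/2}$ and $d/\varepsilon$, up to logarithms. EP for GPC+ is itself a scheme with feedback, so a comparison against EP can understate what soft labels lose.

**Table 1.** Examples needed to obtain half of the Bayes advantage in model (1), for small $\varepsilon$, $d\le d^*\le d/\varepsilon$, and $1\le b\le\varepsilon^3d$ bits per example. The tilde hides powers of $\log(1/\varepsilon)$ only.

| Use of privileged information | Example of the type | Optimal sample size |
|---|---|---|
| None | Standard GPC | $\Theta(d/\varepsilon^2)$ |
| One-way soft labels | SLT-GP | $\Theta(d/\varepsilon^2)$ |
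| Soft labels with feedback | EP for GPC+ | $\tilde\Theta(\sqrt{dd^*}/\varepsilon^{3/2})$ |
| Unrestricted | Exact GPC+ | $\tilde\Theta(d^*/\varepsilon)$ |

Earlier analyses concern particular methods or different quantities. Yang et al. [5] study teachers that see both kinds of features. Provodin et al. [6] question the evidence that distillation transfers privileged information. Bokov et al. [7] measure its value through PAC-Bayesian quantities, including for GPC+. Our lower bounds cover every teacher and student within the bit budget.

The closest lower bounds come from communication complexity. Hadar et al. [8] and Sahasranand and Tyagi [9] bound the interactive communication needed to estimate correlations, regardless of sample size. Such a bound cannot hold here, because a student with enough examples needs no communication. Dagan, Kur and Shamir [10] and Dudeja and Hsu [11] treat data split by examples, whereas ours are split by features.

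Our main lemma uses conditionally independent posterior samples, or *replicas*, a standard device of statistical physics. Replicas were recently used in [12] to bound the information in a finite message about exact Gaussian measurements. We use them to follow the knowledge of two parties through any number of rounds.

## 2 Problem formulation

This section defines the model and the learners, and reduces classification to estimating a direction.

### 2.1 Preliminary

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The letter $\xi$ denotes an independent standard normal variable. Fix $\tau>0$ and put $\varepsilon=\Phi(-\tau)$.

Draw $W\sim\mathcal N(0,I_d/d)$ and $V\sim\mathcal N(0,I_{d^*}/d^*)$ independently. Each example has independent features $x\sim\mathcal N(0,I_d)$ and $x^*\sim\mathcal N(0,I_{d^*})$, and

$$
f(x)=W\cdot x,\qquad g(x^*)=4\tau(\tau-V\cdot x^*),\qquad
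y=\operatorname{sign}\big(f(x)+e^{g(x^*)/2}\xi\big).\tag{1}
$$

This is the GPC+ model of [3, Table 1] with linear kernels and a constant mean for $g$. The noise variance is at most one on a fraction of order $\varepsilon$ of the examples. The $n$ training examples are written $(X,X^*,\mathbf y)$.

The *advantage* of a classifier $h:\mathbb R^d\to\{\pm1\}$ is

$$\operatorname{adv}(h)=\Pr(h(x)=y\mid f,g)-\tfrac12 .$$

It is maximized by $\operatorname{sign}f$. Put $\Delta=\mathbb E\operatorname{adv}(\operatorname{sign}f)$. A learner *succeeds* if its output satisfies $\mathbb E\operatorname{adv}(h)\ge\Delta/2$, where the expectation includes the prior. Lemma 2 shows that $\Delta\asymp\varepsilon$.

Throughout, we assume

$$
\tau\ge\tau_0,\qquad d\le d^*\le d/\varepsilon,\qquad 1\le b\le\varepsilon^3d,\tag{2}
$$

where $b$ is an integer and $\tau_0$ is a large absolute constant, chosen after all other constants. The letters $c,C$ denote positive absolute constants that may change between occurrences. Note that $\tau^2\asymp\log(1/\varepsilon)$.

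### 2.2 Soft-label schemes

In a *soft-label scheme*, the teacher holds $(X^*,\mathbf y)$ and the student holds $(X,\mathbf y)$. They exchange at most $nb$ bits in total, after which the student outputs a classifier. They know the model, may share randomness, and may use any measurable computation. The earlier bits determine who sends the next one. The scheme is *one-way* if only the teacher sends bits.

Some restrictions of this kind are necessary. One exact real number could encode $x_i^*$, and a teacher who saw $X$ could run GPC+ alone.

Two existing methods fit the definition.

- **SLT-GP**, with soft labels $\mathbf s$ rounded to $b$ bits, is one-way. The teacher may choose its kernel from $(X^*,\mathbf y)$. The student may choose its kernel and task similarity from $(X,\mathbf y,\mathbf s)$, for example by empirical Bayes.
- **EP for GPC+** maintains a product of a Gaussian for $f$ and a Gaussian for $g$ [2, Section 3]. Give the first to the student and the second to the teacher, both initialized at the prior. A site update requires only $y_i$ and the cavity means and variances of $f(x_i)$ and $g(x_i^*)$. If these four numbers are rounded to $p$ bits, then $r$ sweeps form a scheme with $b=4rp$.

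Let $N_0$, $N_\to$, $N_\leftrightarrow$ and $N_+$ be the least sample sizes at which success is possible for the four types in Table 1, from top to bottom. Extra examples can be ignored, so success remains possible at all larger sizes. By *exact GPC+* we mean the sign of the exact posterior mean of $f$.

### 2.3 Two hidden directions

Call $|V|,|W|$ *typical* if both are within $\tau^{-2}$ of one. Since $\mathbb E(|W|-1)^2\le2/d$, and likewise for $V$, the norms are atypical with probability at most $4\tau^4\varepsilon^3$. In the proofs we condition on typical norms unless stated otherwise.

Put $v=V/|V|$, $w=W/|W|$, $u_i=x_i^*$ and $z_i=y_ix_i$. Let $U,Z$ be the matrices with rows $u_i,z_i$. Define

$$
\kappa(a)=|W|e^{2\tau(|V|a-\tau)},\qquad
m(a,t)=2\Phi(\kappa(a)t)-1,\qquad
\psi(a)=\frac{\kappa(a)}{\sqrt{1+\kappa(a)^2}}.
$$

The function $m$ is odd and increasing in $t$, and

$$
|m(a,t)|\le\min\{1,\kappa(a)|t|\}\le2(1+|t|)\psi(a).\tag{3}
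$$

Let $Q$ be the law under which $v,w,U,Z$ are independent, $v,w$ are uniform on their spheres, and $U,Z$ are standard Gaussian. Changing variables from $x_i$ to $z_i$ shows that $\mathbf y$ is uniform and independent of $(v,w,U,Z)$. It also shows that the true law $P$ of $(v,w,U,Z)$ satisfies

$$
\frac{dP}{dQ}=\Lambda:=\prod_{i=1}^n\big(1+m(u_i\cdot v,z_i\cdot w)\big)\in(0,2^n).
$$

The following estimates are proved in Appendix A.

**Lemma 1.**

- (a) $\psi(a)\ge c$ for $a\ge\tau$.
- (b) If $|s|\le1/\tau$, $\sqrt{1-\tau^{-2}}\le\sigma\le1$ and $k\in\{0,1,2\}$, then $\mathbb E[\psi(s+\sigma\xi)|\xi|^k]\le C\varepsilon\tau^k$.
- (c) If $s\le\tau/2$ and $0\le\sigma\le1$, then $\mathbb E\psi(s+\sigma\xi)\le2e^{-\tau^2/32}$.

**Lemma 2.** We have $\Delta\asymp\varepsilon$, and there are absolute constants $\alpha_0,c_0>0$ with the following properties.

- (a) If a unit estimator satisfies $\mathbb E|\hat w-w|^2\le\alpha_0$ unconditionally, then $x\mapsto\operatorname{sign}(\hat w\cdot x)$ succeeds.
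- (b) Suppose that, for all typical norms, labels $\mathbf y$ and random seeds, a learner's output is a function of a statistic $\mathcal D$ of $(U,Z)$ such that $G=\mathbb E_Q[\Lambda\mid w,\mathcal D]$ satisfies $P(G>e^{c_0d})\le1/10$. Then the learner does not succeed.

*Proof.* Put $\eta(t)=\mathbb E\,m(\xi,t)$. Then $\operatorname{adv}(h)=A_h(w):=\frac12\mathbb E[h(x)\eta(w\cdot x)]$. By (3) and Lemma 1, the conditional Bayes advantage $\Delta'=\frac12\mathbb E|\eta(\xi)|$ is of order $\varepsilon$. Atypical norms contribute $O(\tau^4\varepsilon^3)$ to any expected advantage, so $\Delta\asymp\varepsilon$.

For a unit vector $e\perp w$, Gaussian integration by parts gives

$$
|\partial_eA_h(w)|\le\mathbb E[\eta'(w\cdot x)|e\cdot x|]
\le\mathbb E\eta'(\xi)=\mathbb E[\xi\eta(\xi)]\le C\varepsilon.
$$

Thus $A_h$ is odd and $C\varepsilon$-Lipschitz on the sphere. In (a), $A_h(\hat w)=\Delta'$, so $\operatorname{adv}(h)\ge\Delta'-C\varepsilon|\hat w-w|$. Taking expectations proves (a).

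Lévy's inequality [13] states that an odd $L$-Lipschitz function on $S^{d-1}$ exceeds $s$ with probability at most $2e^{-cds^2/L^2}$. Under $Q$, the output is independent of $w$. Hence $Q(\operatorname{adv}(h)>\Delta'/10)\le2e^{-2c_0d}$ for a suitable $c_0$.

The likelihood ratio of $(w,\mathcal D)$ is $G$, so the same event has $P$-probability at most $1/10+2e^{-c_0d}$. The conditional expected advantage is therefore at most $\Delta'/4$. Averaging proves (b). ∎

## 3 Learning algorithms

We first construct learners that attain the rates in Table 1. Only the first is claimed to run in polynomial time.

**Theorem 3.** In model (1), under (2),

$$
N_0\le\frac{Cd}{\varepsilon^2},\qquad
N_+\le\frac{C\tau^2d^*}{\varepsilon},\qquad
N_\leftrightarrow\le\frac{C\tau\sqrt{dd^*}}{\varepsilon^{3/2}}.
$$

Exact GPC+ attains the second bound. A scheme with two messages and at most one bit per example attains the third.

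By Lemma 2(a), it suffices to fix an arbitrarily small constant $\alpha>0$ and estimate $w$ with mean squared error $O(\alpha)$. The constants in the sample sizes may depend on $\alpha$. We use up to three independent batches of $n$ examples and condition on $v,w$.

### 3.1 Averaging selected examples

Given $u$, the label is the sign of a standard Gaussian variable whose covariance with $x$ is $\psi(u\cdot v)w$. Therefore, for every unit vector $w'$,

$$
\mathbb E[z\mid u]=\sqrt{2/\pi}\,\psi(u\cdot v)w,\qquad
\mathbb E[\operatorname{sign}(z\cdot w')\mid u]=\tfrac2\pi\arcsin\big(\psi(u\cdot v)\,w\cdot w'\big).\tag{4}
$$

For a set $\mathcal C\subset\mathbb R^{d^*}$ independent of the batch, define

$$I(\mathcal C)=\mathbb E[\psi(u\cdot v)1_{\mathcal C}(u)],\qquad Y=\sum_i z_i1_{\mathcal C}(u_i).$$

Then $\mathbb EY=n\sqrt{2/\pi}\,I(\mathcal C)w$ and $\mathbb E|Y-\mathbb EY|^2\le nd\Pr(u\in\mathcal C)$. For every $\mu>0$ we have $|Y/|Y|-w|\le2|Y-\mu w|/\mu$, where $Y/|Y|$ is any unit vector if $Y=0$. Consequently,

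$$
\mathbb E\left|\frac Y{|Y|}-w\right|^2\le\frac{Cd\Pr(u\in\mathcal C)}{nI(\mathcal C)^2}.\tag{5}
$$

Taking $\mathcal C=\mathbb R^{d^*}$ gives error $Cd/(n\varepsilon^2)$ by Lemma 1(a). This proves the bound on $N_0$.

For a unit vector $v'$, the halfspace $\mathcal C_{v'}=\{u:u\cdot v'>\tau\}$ has probability $\varepsilon$, and $I(\mathcal C_v)\ge c\varepsilon$. Once we find any $\hat v$ with $I(\mathcal C_{\hat v})\ge c\varepsilon$, a fresh batch gives error $Cd/(n\varepsilon)$.

### 3.2 Exact GPC+

Define the score

$$
\hat J(v',w')=\frac1n\sum_i1\{u_i\cdot v'>\tau\}\operatorname{sign}(z_i\cdot w'),\qquad J=\mathbb E\hat J.
$$

We use the Vapnik–Chervonenkis relative deviation inequality [14, Theorem 5.1]. Suppose a class has VC dimension at most $k\le n$ and all its sets have probability at most $\varepsilon$. With probability at least $1-e^{-k}$, all empirical frequencies are then within $C(\sqrt{\varepsilon s}+s)$ of their means, where $s=k\log(en/k)/n$.

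Each summand of $\hat J$ is a difference of two indicators from such a class, with $k=Cd^*$. Thus, for $0<\beta\le1$, with probability at least $1-\alpha$,

$$
\sup_{v',w'}|\hat J-J|\le\beta\varepsilon
\qquad\text{if}\qquad
\frac{C\tau^2d^*}{\beta^2\varepsilon}\le n\le\frac{d^*}{\varepsilon^3}.\tag{6}
$$

By (4), $J(v,w)\ge c\varepsilon$ and $J(v',w')\le I(\mathcal C_{v'})$. Take $\beta$ to be a small constant and $n=\lceil C\tau^2d^*/\varepsilon\rceil$. On the event (6), the first component $\hat v$ of a maximizer of $\hat J$ has $I(\mathcal C_{\hat v})\ge c\varepsilon$. A second batch gives an estimator $\hat w$ with error $O(\alpha)$.

The posterior mean $\bar W$ minimizes unconditional squared error, so $\mathbb E|\bar W-W|^2\le\mathbb E|\hat w-W|^2$. Since $\mathbb E|W-w|^2\le2/d$, the direction $\bar W/|\bar W|$ also has error $O(\alpha)$. Hence exact GPC+ succeeds.

### 3.3 Transfer with feedback

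Take $n=\lceil C_2\tau\sqrt{dd^*}\,\varepsilon^{-3/2}\rceil$ for a large constant $C_2$. If this exceeds the bound on $N_0$, the student works alone. Otherwise $n\varepsilon^2\le Cd$, and the parties proceed as follows.

1. On the first batch, the student computes $Y=\sum_i z_i$ and $\hat w_0=Y/|Y|$.
2. On the second batch, the student sends the provisional labels $\operatorname{sign}(\hat w_0\cdot x_i)$. The teacher finds a maximizer $\hat v$ of $\hat J(\cdot,\hat w_0)$.
3. On the third batch, the teacher sends the bits $1\{u_i\cdot\hat v>\tau\}$. The student averages the selected $z_i$.

In step 1, $Y\cdot w$ has mean at least $cn\varepsilon$ and variance at most $n$, while $\mathbb E|Y|^2\le Cnd$. The Chebyshev and Markov inequalities give, with probability at least $1-\alpha$,

$$\omega:=\hat w_0\cdot w\ge c\varepsilon\sqrt{n/d},$$

where $c$ does not depend on $C_2$. On this event, (4) gives

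$$\tfrac2\pi\omega I(\mathcal C_{v'})\le J(v',\hat w_0)\le\omega I(\mathcal C_{v'}).$$

Apply (6) with $\beta$ a small constant multiple of $\omega$. Its lower bound on $n$ follows from $n^2\ge C\tau^2dd^*/\varepsilon^3$, which holds for large $C_2$. We obtain $I(\mathcal C_{\hat v})\ge c\varepsilon$, and (5) completes the proof of Theorem 3. ∎

## 4 Lower bounds

We now show that these learners are optimal up to logarithmic factors.

**Theorem 4.** In model (1), under (2),

$$
N_\to\ge\frac{cd}{\varepsilon^2},\qquad
N_\leftrightarrow\ge\frac{c\sqrt{dd^*}}{\tau^5\varepsilon^{3/2}},\qquad
N_+\ge\frac{cd^*}{\varepsilon}.
$$

In particular, the first bound applies to SLT-GP with $b$-bit soft labels. The second applies to $r$ sweeps of $p$-bit EP for GPC+ whenever $4rp\le b$. Since $N_\to\le N_0$, Theorems 3 and 4 give all of Table 1.

The exponent $3/2$ has a simple interpretation. Alone, the student obtains squared correlation about $n\varepsilon^2/d$ with $w$. Its provisional labels then carry about $n\varepsilon\cdot n\varepsilon^2/d$ nats about $v$. Because reliable examples are rare, the teacher cannot locate them until this quantity is nearly $d^*$. The proof shows that arbitrary messages cannot get around this obstacle.

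**Proof of Theorem 4.** Fix typical norms, $\mathbf y$ and the random seeds. The scheme becomes a deterministic protocol on inputs $U$ and $Z$. Pad it to $B=nb$ bits, and put

$$D=\lceil\sqrt{B+n}\,\rceil\le\sqrt{8n\varepsilon^3d}.\tag{7}$$

Let $R_j$ be the first $j$ bits. By induction on $j$, the event $R_j=r$ has the form $\{U\in T_r,\ Z\in S_r\}$. We measure the knowledge of the teacher and the student by

$$F_j=\mathbb E_Q[\Lambda\mid v,U,R_j],\qquad G_j=\mathbb E_Q[\Lambda\mid w,Z,R_j].$$

Since $m$ is odd in $t$, we have $F_0=1$. A teacher's bit leaves $S_r$ unchanged, and hence leaves $F_j$ unchanged. Likewise, a student's bit leaves $G_j$ unchanged.

We compare these quantities with likelihood ratios that use only a projection $\theta$ of one hidden direction:

$$
\Lambda^T_\theta=\prod_i\mathbb E_\xi\Big[1+m\big(u_i\cdot\theta+\sqrt{1-|\theta|^2}\,\xi,\ z_i\cdot w\big)\Big],
$$

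$$
\Lambda^S_\theta=\prod_i\mathbb E_\xi\Big[1+m\big(u_i\cdot v,\ z_i\cdot\theta+\sqrt{1-|\theta|^2}\,\xi\big)\Big].
$$

For $0<q<1$, define the events

$$
\Omega_T(q,M)=\big\{\log\Lambda^T_\theta\le M+d^*|\theta|^2/4\ \text{ whenever }\theta\cdot v=|\theta|^2\le q\big\},
$$

$$
\Omega_S(q,M)=\big\{\log\Lambda^S_\theta\le M+d|\theta|^2/4\ \text{ whenever }\theta\cdot w=|\theta|^2\le q\big\}.
$$

The next lemma is the main step. A party that knows little about its direction can convey only $O(D)$ nats more than short projections convey. The lemma is proved in Appendix B.

**Lemma 5.** Let $K,M\ge0$ and $0\le j\le B$. If $qd^*\ge4(K+4D)$, then

$$P\big(\Omega_T(q,M),\ F_j\le e^K,\ G_j>e^{M+5D}\big)\le4e^{-D}.$$

If $qd\ge4(K+4D)$, then

$$P\big(\Omega_S(q,M),\ G_j\le e^K,\ F_j>e^{M+5D}\big)\le4e^{-D}.$$

The projections are controlled by the following lemma, proved in Appendix C.

**Lemma 6.** Let $d^*\le n\le d/\varepsilon^2$, and put $q_*=1/(C_1\tau^4)$ for a suitable absolute constant $C_1\ge1$.

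- (a) If $0<q\le q_*$, then $P(\Omega_T(q,M))\ge0.98$ for $M=C\min\{n\varepsilon^2\tau^2,\ n\varepsilon^2+\tau^2qd^*\}$.
- (b) If $0<q\le1/2$, then $P(\Omega_S(q,M))\ge0.98$ for $M=C(n\varepsilon q+\sqrt{n\varepsilon qd})$.

In each case below, $c_1\in(0,1)$ is a small constant, and the constants $C$ do not depend on it.

*One-way schemes.* Take $n=\lfloor c_1d/\varepsilon^2\rfloor$. By (7), $D\le3d\sqrt\varepsilon$, so $q=16D/d^*$ is at most $q_*$. Since only the teacher speaks, $F_B=1$. Apply Lemma 5 with $K=0$, together with Lemma 6(a). With probability at least $0.98-4e^{-D}$,

$$\log G_B\le C(n\varepsilon^2+\tau^2D)\le c_0d.$$

By Lemma 2(b), with $\mathcal D=(Z,R_B)$, the scheme does not succeed.

*Schemes with feedback.* Take $n=\lfloor c_1\sqrt{dd^*}\,\varepsilon^{-3/2}\tau^{-5}\rfloor$. By (2),

$$\max\{d^*,8d/\varepsilon\}\le n\le c_1d\varepsilon^{-2}\tau^{-5}.$$

Hence (7) gives $D\le n\varepsilon^2\le c_1d\tau^{-5}$.

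Let $M_T\le Cn\varepsilon^2\tau^2$ be the value from Lemma 6(a) at $q_*$. Set

$$K_S=M_T+5D,\qquad q_S=4(K_S+4D)/d.$$

Then $q_S\le Cn\varepsilon^2\tau^2/d\le C\tau^{-3}$. In particular, $q_S\le1/2$ and $K_S\le c_0d$.

Let $M_S$ be the value from Lemma 6(b) at $q_S$, and set $K_T=M_S+5D$. We have

$$n\varepsilon q_S\le Cn^2\varepsilon^3\tau^2/d\le Cc_1^2d^*\tau^{-8}.$$

Using $d\le d^*$, we obtain $4(K_T+4D)\le Cc_1d^*\tau^{-4}\le q_*d^*$ for small $c_1$.

Both parts of Lemma 5 now apply. Outside an event of probability at most $0.04+8D^2e^{-D}\le0.1$,

$$F_j\le e^{K_T}\iff G_j\le e^{K_S}\qquad\text{for every }0\le j\le B.$$

The left inequality holds at $j=0$. Each bit leaves one of $F_j,G_j$ unchanged, so both inequalities hold for all $j$ by induction. Thus $G_B\le e^{c_0d}$, and Lemma 2(b) applies.

*Unrestricted learners.* If $v$ is uniform on $S^{k-1}$ and $\Pi_H$ is the orthogonal projection onto a subspace $H$, then

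$$\mathbb E\exp(k|\Pi_Hv|^2/4)\le2^{\dim(H)/2}.\tag{8}$$

Indeed, write a standard Gaussian vector as $\Gamma=|\Gamma|v$. Jensen's inequality in $|\Gamma|^2$ bounds the left side by $\mathbb E\exp(|\Pi_H\Gamma|^2/4)$, which equals the right side.

Take $n=\lfloor c_1d^*/\varepsilon\rfloor$ and $G=\mathbb E_Q[\Lambda\mid w,U,Z]$. For standard Gaussians $a,a'$ with correlation $r$, the Hermite expansion and Lemma 1(b) give

$$
\mathbb E\psi(a)\psi(a')\le(\mathbb E\psi(\xi))^2+|r|(\mathbb E\xi\psi(\xi))^2+r^2\mathbb E\psi(\xi)^2
\le C(\varepsilon^2+\varepsilon r^2).
$$

Expand $G^2$ using an independent copy $v'$ of $v$. The terms linear in $m$ vanish, so (3) and (8) yield

$$
\mathbb E_PG=\mathbb E_QG^2\le\mathbb E\exp\big(Cn\varepsilon^2+Cn\varepsilon(v\cdot v')^2\big)\le\sqrt2\,e^{Cc_1d}.
$$

Markov's inequality and Lemma 2(b) finish the proof. ∎

## 5 Conclusion

For model (1) under assumption (2), we established three facts. (A) One-way soft labels save at most a constant factor in sample size, whatever the teacher and student. (B) Exact GPC+ saves a factor of $d/(\varepsilon d^*)$, up to logarithms. (C) Feedback recovers the square root of this factor, again up to logarithms, and two messages suffice.

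These are statements about scaling and make no numerical prediction for the two-dimensional experiment in [3]. Several questions remain open. They include the exact logarithmic factors, the rates for $d^*<d$ or larger bit budgets, and the case of dependent input and privileged features. It would also be useful to know whether the gain from feedback can be obtained in polynomial time.

## A Proof of Lemma 1

The function $\kappa$ is increasing and $\kappa(\tau)\ge e^{-2}/2$. This gives (a).

For (b), let $r\ge0$. The hypotheses and $\varphi(\tau)\le2\tau\varepsilon$ imply

$$
\kappa(s+\sigma(\tau-r))\le Ce^{-3\tau r/2},\qquad
\varphi(\tau\pm r)\le2\tau\varepsilon e^{\mp\tau r}.
$$

Use $\psi\le\kappa$ when $\xi\le\tau$, and $\psi\le1$ otherwise. The expectation is at most

$$C\tau\varepsilon\int_0^\infty(\tau+r)^ke^{-\tau r/2}\,dr\le C\varepsilon\tau^k.$$

For (c), the expectation is at most $\Pr(\xi>\tau/4)+\kappa(3\tau/4)\le e^{-\tau^2/32}+Ce^{-\tau^2/2}$. ∎

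## B Proof of Lemma 5

We prove the first statement. The same argument with the parties interchanged proves the second.

Write $R=R_j$ and $\delta=e^{-D}$. Let $E$ be the event in the statement, and suppose that $P(E)>4\delta$.

**Step 1: regular views.** Put

$$\bar F=\mathbb E_Q[\Lambda\mid U,R],\qquad L_r=\mathbb E_Q[\Lambda\mid R=r],$$

ignoring transcripts of probability zero. Call $(U,R)$ *regular* if

$$P(E\mid U,R)\ge\delta,\qquad\bar F\ge\delta,\qquad\bar F\ge\delta L_R.$$

The first condition has probability greater than $3\delta$. Since $\bar F$ is the likelihood ratio of $(U,R)$ and $\mathbb E_QL_R=1$, each of the other two fails with probability at most $\delta$. Thus $(U,R)$ is regular with probability greater than $\delta$.

**Step 2: a lower bound from replicas.** Let $\nu_r$ be the law of $(w,Z)$ under $Q$ given $Z\in S_r$, and let $dv$ denote uniform probability on the sphere. Given $U$ and $R=r$, draw independent replicas $(v_k,w_k,Z_k)$, $k=1,\dots,D$, from the posterior

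$$P(dv,dw,dZ\mid U,R=r)=\frac{\Lambda}{\bar F}\,dv\,\nu_r(dw,dZ).$$

Let $H_k=\operatorname{span}(v_1,\dots,v_{k-1})$ and $\theta_k=\Pi_{H_k}v_k$, so that $\theta_k\cdot v_k=|\theta_k|^2$. Call replica $k$ *good* if $(v_k,w_k,U,Z_k)\in E$ and $|\theta_k|^2\le q$. The inputs $(U,Z_k)$ produce the same transcript $r$, since $Z_k\in S_r$.

Fix a regular view and the earlier replicas. The density of $v_k$ is $F_j/\bar F$. By (8), the probability that $F_j\le e^K$ and $|\theta_k|^2>q$ is at most

$$e^K\delta^{-1}e^{D/2-qd^*/4}\le e^{-5D/2}\le\delta/2.$$

Replica $k$ is therefore good with conditional probability at least $\delta/2$. Let $p$ be the probability that the view is regular and all replicas are good. Then

$$p\ge\delta(\delta/2)^D\ge e^{-2D^2-D}.\tag{9}$$

**Step 3: an upper bound by integrating out the teacher's data.** Let $\Lambda_k$, $\tilde\Lambda_k$ and $G^{(k)}$ be the values of $\Lambda$, $\Lambda^T_{\theta_k}$ and $G_j$ at replica $k$. For fixed $r$, the value $G^{(k)}$ depends only on $(w_k,Z_k)$, and $\int G^{(k)}d\nu_r=L_r$.

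A good replica has $\tilde\Lambda_k\le e^{M+d^*|\theta_k|^2/4}$ and $G^{(k)}>e^{M+5D}$. Therefore

$$\Lambda_k\le e^{-5D}\,e^{d^*|\theta_k|^2/4}\,G^{(k)}\,\frac{\Lambda_k}{\tilde\Lambda_k}.\tag{10}$$

Now hold all replicas fixed and let $U$ have the unconditioned standard Gaussian law $\gamma$. The variable $\Lambda_k$ is a function of $U\Pi_{H_{k+1}}$. The vector $U(v_k-\theta_k)$ has law $\mathcal N(0,(1-|\theta_k|^2)I_n)$ and is independent of $U\Pi_{H_k}$. Hence $\tilde\Lambda_k=\mathbb E_\gamma[\Lambda_k\mid U\Pi_{H_k}]$. Successive conditioning gives

$$\int\prod_{k=1}^D\frac{\Lambda_k}{\tilde\Lambda_k}\,\gamma(dU)=1.\tag{11}$$

Write $Q(S_r)$ for $Q(Z\in S_r)$. The joint law of the view and the replicas gives

$$
p=\sum_rQ(S_r)\int_{T_r}1_{\rm regular}\,\bar F^{1-D}
\left[\int1_{\text{all good}}\prod_k\Lambda_k\,dv_k\,\nu_r(dw_k,dZ_k)\right]\gamma(dU).
$$

Apply $\bar F\ge\delta L_r$ and (10). Then drop the indicators, the factor $Q(S_r)$, and the restriction $U\in T_r$. Integrate first over $U$ using (11), next over each $(w_k,Z_k)$, and finally over $v_D,\dots,v_1$ using (8). The result is

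$$p\le\sum_r(\delta L_r)^{1-D}e^{-5D^2}L_r^D\,e^{D^2/2}.$$

There are at most $2^B$ transcripts, and $L_r\le2^n$. Thus $\sum_rL_r\le2^{B+n}\le e^{D^2}$, which gives

$$p\le e^{-5D^2/2-D}.$$

This contradicts (9). ∎

## C Proof of Lemma 6

We first record a bound that uses symmetrization with a quadratic offset, as in [15].

**Lemma 7.** Let $\Theta\subset\mathbb R^k$ be compact and contain zero. Let $(\chi_i,L_i,o_i)$ be i.i.d., where $o_i\in\mathbb R^k$, $\chi_i:\Theta\to\mathbb R$ is uniformly bounded, $\chi_i(0)=0$, and

$$|\chi_i(\theta)-\chi_i(\theta')|\le L_i\big(|o_i\cdot(\theta-\theta')|+|\theta-\theta'|\big).$$

For $\beta>0$, the nonnegative variable

$$Y_\beta=\sup_{\theta\in\Theta}\Big[\sum_{i=1}^n(\chi_i(\theta)-\mathbb E\chi_i(\theta))-\beta|\theta|^2\Big]$$

satisfies $\mathbb EY_\beta\le\pi n\,\mathbb E[L_1^2(|o_1|^2+k)]/\beta$.

*Proof.* Symmetrize, splitting the offset equally between the two copies. Then replace the random signs by standard Gaussians $\xi_i$ using Jensen's inequality. This gives

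$$\mathbb EY_\beta\le\mathbb E\sup_\theta\Big[\sqrt{2\pi}\sum_i\xi_i\chi_i(\theta)-\beta|\theta|^2\Big].$$

The Sudakov–Fernique inequality [16, Theorem 2.2.3] states that, of two almost surely bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

Condition on the data and set $\Gamma=\sum_i\xi_iL_io_i+(\sum_iL_i^2)^{1/2}\Gamma'$, where $\Gamma'\sim\mathcal N(0,I_k)$ is independent. The process above is dominated in this sense by $2\sqrt\pi\,\Gamma\cdot\theta-\beta|\theta|^2$. The supremum of the latter is at most $\pi|\Gamma|^2/\beta$, which has the stated mean. ∎

To prove Lemma 6, condition on $v,w$ and put $a_i=u_i\cdot v$ and $t_i=z_i\cdot w$. Under $P$, the pairs $(u_i,z_i)$ are i.i.d., with density $1+m(a_i,t_i)\le2$ relative to their law under $Q$. Since $m$ is odd in $t$, the matrix $U$ is standard Gaussian and $|t_i|$ has the law of $|\xi|$.

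**Part (a).** Define $\bar m(s,r,t)=\mathbb E\,m(s+\sqrt{1-r^2}\,\xi,t)$, so that

$$\log\Lambda^T_\theta\le\sum_i\bar m(u_i\cdot\theta,|\theta|,t_i).$$

Let $[s]$ be $s$ clipped to $[-1/\tau,1/\tau]$, and put $\chi_i(\theta)=\bar m([u_i\cdot\theta],|\theta|,t_i)$.

We first bound the effect of clipping. If $|s|>1/\tau$, then

$$\bar m(s,r,t)-\bar m([s],r,t)\le2\cdot1\{|t|>2\tau\}+8s^2/\tau^2.\tag{12}$$

This is immediate when $|t|>2\tau$ or $|s|\ge\tau/2$. Otherwise, (3) and Lemma 1(c) bound the left side by $C\tau e^{-\tau^2/32}\le\tau^{-4}\le s^2/\tau^2$.

Let $k=\lceil d^*/\tau^2\rceil$. There are at most $(en/k)^k\le e^{Cd^*}$ sets of $k$ rows of $U$. A standard Gaussian $k\times d^*$ matrix has operator norm greater than $\sqrt k+\sqrt{d^*}+s$ with probability at most $2e^{-cs^2}$ [13]. Thus, with probability at least $1-e^{-d^*}$, every $k$-row submatrix has squared norm at most $C_1d^*$. This defines $C_1$.

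On that event, if $|\theta|^2\le q_*$, fewer than $k$ indices satisfy $|u_i\cdot\theta|>1/\tau$. Otherwise we would have $k/\tau^2<C_1d^*q_*=d^*/\tau^4$, contrary to the choice of $k$. The sum of $(u_i\cdot\theta)^2$ over these indices is therefore at most $C_1d^*|\theta|^2$. For large $\tau$, (12) gives

$$\log\Lambda^T_\theta\le\sum_i\chi_i(\theta)+2\,\#\{i:|t_i|>2\tau\}+d^*|\theta|^2/8.\tag{13}$$

The count has expectation at most $2ne^{-2\tau^2}\le n\varepsilon^2$.

We next bound the clipped sum. Write $\sigma=\sqrt{1-r^2}$. Differentiating the Gaussian density gives

$$
\partial_s\bar m=\sigma^{-1}\mathbb E[m(s+\sigma\xi,t)\xi],\qquad
\partial_r\bar m=-r\sigma^{-2}\mathbb E[m(s+\sigma\xi,t)(\xi^2-1)].
$$

For $|s|,r\le1/\tau$, (3) and Lemma 1(b) imply

$$|\bar m|\le C\varepsilon(1+|t|),\qquad|\partial_s\bar m|+|\partial_r\bar m|\le C\varepsilon\tau(1+|t|).$$

Because $\chi_i(\theta)$ is odd in $t_i$,

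$$\mathbb E_P\chi_i(\theta)=\mathbb E_Q[\chi_i(\theta)m(a_i,t_i)]\le C\varepsilon^2.$$

Since $n\varepsilon^2\ge1$, we also have

$$\mathbb E_P\Big|\sum_i(\chi_i(0)-\mathbb E_P\chi_i(0))\Big|\le C\sqrt{n\varepsilon^2}\le Cn\varepsilon^2.$$

Apply Lemma 7 to $\chi_i-\chi_i(0)$ on $\{|\theta|^2\le q\}$, with $o_i=u_i$ and $L_i=C\varepsilon\tau(1+|t_i|)$. It gives $\mathbb EY_\beta\le Cn\varepsilon^2\tau^2d^*/\beta$. By (13) and Markov's inequality, with probability at least $0.98$,

$$\log\Lambda^T_\theta\le Cn\varepsilon^2(1+\tau^2d^*/\beta)+(\beta+d^*/8)|\theta|^2$$

for all $|\theta|^2\le q$. The choices $\beta=d^*/8$ and $\beta=\tau^2d^*$ give the two terms of the minimum in (a).

**Part (b).** We have $\log\Lambda^S_\theta\le\sum_i\chi_i(\theta)$, where now

$$
\chi_i(\theta)=2\Phi\big(\lambda_i(|\theta|)\,z_i\cdot\theta\big)-1,\qquad
\lambda_i(r)=\big(\kappa(a_i)^{-2}+1-r^2\big)^{-1/2}.
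$$

For $r^2\le1/2$, we have $\lambda_i\le\sqrt2\,\psi(a_i)$ and $\lambda_i'=r\lambda_i^3$. Since $s\varphi(s)$ is bounded, both partial derivatives of $(s,r)\mapsto2\Phi(\lambda_i(r)s)-1$ are at most $C\psi(a_i)$ in absolute value.

Lemma 7 therefore applies on $\{\theta:\theta\cdot w=|\theta|^2\le q\}$, with $o_i=z_i$ and $L_i=C\psi(a_i)$. It gives $\mathbb EY_\beta\le Cn\varepsilon d/\beta$.

For $\theta$ in this set, $w-\theta$ is orthogonal to $\theta$ and has squared norm $1-|\theta|^2$. Hence $\chi_i(\theta)=\mathbb E_Q[m(a_i,t_i)\mid u_i,z_i\cdot\theta]$, and

$$\mathbb E_P\chi_i(\theta)=\mathbb E_Q\chi_i(\theta)^2\le C\varepsilon q.$$

Thus $\log\Lambda^S_\theta\le Cn\varepsilon q+\beta q+Y_\beta$ throughout the set. Taking $\beta=\sqrt{n\varepsilon d/q}$ and applying Markov's inequality proves (b). ∎
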